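# The Price of an Unknown Input Distribution in Selective Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective regressor tracks the optimal regressor pointwise if it is within $\epsilon$ of it at every input it accepts. For linear regression, El-Yaniv and Wiener achieve this by rejecting inputs of high leverage. We determine how far their rule can be improved in the linear model with Gaussian noise and an arbitrary input distribution. The benchmark is the best learner that knows this distribution. A learner that instead sees $n$ unlabeled points in $\mathbb R^d$ can match the benchmark's coverage on every distribution, up to a fixed slack, after relaxing $\epsilon$ by a factor $(1+o(1))/\sqrt{1-n^{-2/d}}$. No smaller factor is possible. This holds when $d\to\infty$, the failure probability $\delta$ tends to zero slowly, there are $m\gg d\ln(d/\delta)$ labeled examples, and $n\ge m/\ln m$. In the same regime, the best factor attainable by thresholding leverage is $(1+o(1))\sqrt{d/(2\ln(1/\delta))}$. The optimum is attained by a polynomial-time strategy with an explicit finite-sample guarantee.

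## 1 Introduction

Suppose that a linear regressor $\hat f$ is fitted to $m$ examples in $\mathbb R^d$, and let $f^*$ be the best linear regressor. We want a region $A$ of large probability such that, with confidence $1-\delta$,
$$|\hat f(x)-f^*(x)|\le\epsilon\qquad\text{for all }x\in A .$$
El-Yaniv and Wiener [1] introduced this problem of *pointwise tracking*. For linear regression, their Theorem 5.3 bounds the difference by a multiple of $\sqrt{\ell(x)}$, where $\ell(x)=x^T(X^TX)^+x$ is the leverage of $x$ with respect to the training matrix $X$. Inputs are then rejected in decreasing order of leverage.

Leverage measures the uncertainty at one point, whereas the guarantee concerns all accepted points together. If the inputs take few values, or lie near a simple set, a region adapted to them can be much easier to certify than an ellipsoid. The learner, however, must find that region from samples.

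In this paper we ask how much of the possible gain can be learned. We compare a learner, on every input distribution, with the best learner that knows that distribution. Let $\rho^*$ be the smallest factor by which $\epsilon$ must be relaxed to match this benchmark's coverage, up to a fixed slack, using $n$ unlabeled points. For the linear model with Gaussian noise, in the asymptotic regime of Theorem 4.5, we prove
$$\rho^*=\frac{1+o(1)}{\sqrt{1-n^{-2/d}}}.$$
Thus $\rho^*\sim\sqrt{d/(2\ln n)}$ for subexponential $n$, and $\rho^*\to1$ exactly when $(\ln n)/d\to\infty$.

Section 3 gives the upper bound. The strategy simulates possible estimation errors, lets each unlabeled point delete those that are worst for it, and bounds the true error using the survivors. Theorem 3.4 turns this into a pointwise bound, and Theorem 3.7 compares its coverage with that of every other learner. Neither theorem assumes anything about the input distribution.

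Section 4 gives the lower bound. It applies to randomized, improper and computationally unbounded learners. It also covers learners without unlabeled data, as in [1], with $m$ in place of $n$. Section 5 determines the price of rejecting by leverage, which exceeds $\rho^*$ by an unbounded factor. Finally, Section 6 extends the pointwise bound to misspecified models, asymptotically in $m$.

***Related work.*** The disagreement analysis used in [1] was developed further for selective classification [2] and for real-valued classes [3, 4]. For the linear class, the regressors of low empirical squared error form an ellipsoid. Rejecting where they disagree is therefore a leverage rule, however sharp the underlying risk bound. Scheffé's confidence band [5] also gives a leverage rule.

Bands can be narrowed on a prescribed region or optimized for prescribed weights [6, 7, 8]. In those works the region or the weights are given, while here they must be learned. The literature on minimum volume sets [9, 10] does learn a region, but it minimizes volume and competes with a restricted family of sets. Our competitor is unrestricted. We know of no earlier determination of $\rho^*$, even up to constant factors.

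Several ingredients are classical. Removing extreme sample points in successive directions is the construction of tolerance regions by Wald and Tukey [11, 12], and resembles error spending in sequential trials [13]. Lemma 3.3 is related to inclusion theorems for random polytopes [14, 15]. We need a version with a sharp constant that survives adversarial deletions, and we prove it using Shannon's Gaussian test channel [16]. The expression $\sqrt{1-n^{-2/d}}$ is known to govern the largest correlation of a random direction with $n$ *given* unit vectors [17, 18], and Lemma 4.2 uses that calculation. Our results show that it also governs the cost of generalizing to *unseen* inputs from an arbitrary distribution.

## 2 Competitive tracking and other preliminary definitions

Inputs are drawn from a Borel probability measure $\mu$ on $\mathbb R^d$. Until Section 6, labels satisfy
$$y=f^*(x)+\sigma\xi,\qquad f^*(x)=\langle\beta,x\rangle ,$$
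where $\beta$ is unknown, $\sigma>0$ is known, and $\xi$ is standard normal and independent of $x$.

A *learner* receives an i.i.d. labeled sample $S_m$, an independent unlabeled sample $U_n=(u_1,\dots,u_n)\sim\mu^n$, and a random seed. It returns a selective regressor $(f,g)$, which predicts $f(x)$ on the *accepted set* $A\triangleq\{x:g(x)=1\}$ and rejects elsewhere. The function $f$ need not be linear. We take learners to be jointly Borel in all their arguments. Following [1], the output is *$\epsilon$-pointwise optimal* if $|f(x)-f^*(x)|\le\epsilon$ for all $x\in A$.

**Definition 2.1 (validity and coverage).** *A learner is $(\epsilon,\delta)$-valid on $\mu$ if, for every $\beta$, its output is $\epsilon$-pointwise optimal with probability at least $1-\delta$. Its coverage on $\mu$ is $\inf_\beta\mathbf E\,\mu(A)$. We write $\mathrm{OPT}_\mu(\epsilon,\delta)$ for the supremum of the coverage over all learners that are $(\epsilon,\delta)$-valid on $\mu$.*

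The learners in this supremum may be tailored to $\mu$.

**Definition 2.2 (competitive ratio).** *Fix $d,m,n,\delta$ and a slack $\eta\in(0,1)$. A family of learners $(L_\epsilon)_{\epsilon>0}$ is $\rho$-competitive if, for every $\epsilon$ and every $\mu$, the learner $L_\epsilon$ is $(\rho\epsilon,\delta)$-valid on $\mu$ and has coverage at least $\mathrm{OPT}_\mu(\epsilon,\delta)-\eta$. The infimum of the achievable $\rho$ is denoted $\rho^*$.*

Let $X$ be the $m\times d$ training matrix and $W$ its row space. Let $\hat f(x)=\langle\hat\beta,x\rangle$ with $\hat\beta=(X^TX)^+X^T\mathbf y$. Write $\gamma_V$ for the centered Gaussian measure with covariance $V$, and $\gamma\triangleq\gamma_I$. Conditionally on $X$,
$$\hat f(x)-f^*(x)=\langle v_0,x\rangle\ \text{ for }x\in W,\qquad v_0\sim\gamma_V,\qquad V\triangleq\sigma^2(X^TX)^+. \tag{1}$$
Put $\|v\|_A\triangleq\sup_{x\in A}|\langle v,x\rangle|$, with $\|v\|_\emptyset=0$. Define $z(\alpha)$ by $\Pr(|\xi|>z(\alpha))=\alpha$, so that $z(\alpha)\sim\sqrt{2\ln(1/\alpha)}$ as $\alpha\to0$.

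We use three known facts. In them, $C$ and $K$ are closed convex sets and $K=-K$.

* **(F1)** If $V\preceq V'$, then $\gamma_V(K)\ge\gamma_{V'}(K)$ (Anderson [19]).
* **(F2)** $\gamma_V(\frac12(C-C))\ge\gamma_V(C)$, by symmetry and log-concavity [20].
* **(F3)** If $\gamma_V(K)\ge1-\alpha$ and $0<\alpha'\le\alpha<1$, then $\gamma_V\big(\frac{z(\alpha')}{z(\alpha)}K\big)\ge1-\alpha'$ (Latała and Oleszkiewicz [21]).

## 3 Pointwise optimality with competitive coverage

Throughout this section $n\ge5$ and $0<\delta<1$. By the Vapnik–Chervonenkis theorem [22], there is a universal constant $C_0\ge2$ with the following property. In an i.i.d. sample of at least $C_0(d+\ln(4/\delta))$ points in $\mathbb R^d$, with probability at least $1-\delta/4$, every closed halfspace has empirical frequency within $1/12$ of its probability. Set
$$k\triangleq\lceil C_0(d+\ln(4/\delta))\rceil,\qquad M\triangleq k\lceil 64n/\delta\rceil,$$
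$$\Lambda\triangleq\Big(\sqrt{\ln(4n/\delta)}-\sqrt{\ln(16/\delta)}\Big)^2,\qquad c\triangleq\sqrt{1-e^{-2\Lambda/d}}. \tag{2}$$

---

**Strategy 1** Selective regression by deleting simulated errors

**Input:** $S_m,U_n,\sigma,\delta,\epsilon$
**Output:** A selective regressor $(\hat f,g)$

1. Compute $\hat f$ and $V$ as in (1).
2. Draw $v_1,\dots,v_M$ independently from $\gamma_V$, and set $J_0=\{1,\dots,M\}$.
3. For $i=1,\dots,n$, form $J_i$ by deleting from $J_{i-1}$ the $k$ indices $j$ with the largest $|\langle v_j,u_i\rangle|$. Break ties by index.
4. Let $h_i(x)$ be the $k$th largest of the numbers $|\langle v_j,x\rangle|$, $j\in J_i$. Set $B(x)=h_n(x)/c$ for $x\in W$, and $B(x)=\infty$ otherwise.
5. Set $g(x)=1\iff B(x)\le\epsilon$.

---

The number of arithmetic operations and Gaussian draws is polynomial in $m,n,d$ and $1/\delta$. The function $B$ does not depend on $\epsilon$, so one run serves all accuracy levels.

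We first show that $h_n$ rarely exceeds any bound that holds with high confidence.

**Lemma 3.1.** *Fix $V$, and let $b:\mathbb R^d\to[0,\infty]$ be Borel. Suppose that $K\triangleq\{v:|\langle v,x\rangle|\le b(x)\text{ for all }x\}$ satisfies $\gamma_V(K)\ge1-\alpha$. Then*
$$\mathbf E\,\mu\{x:h_n(x)>b(x)\}\le 65\alpha/\delta .$$

*Proof.* If $h_{i-1}(u_i)>b(u_i)$, all $k$ vectors deleted at step $i$ lie outside $K$. No vector is deleted twice, and the expected number of vectors outside $K$ is at most $\alpha M$. Hence
$$k\sum_{i=1}^n\Pr\big(h_{i-1}(u_i)>b(u_i)\big)\le\alpha M .$$
The point $u_i$ is independent of $h_{i-1}$, and $h_n\le h_{i-1}$ everywhere. Each summand is therefore at least $\mathbf E\,\mu\{h_n>b\}$. Finally, $M/(nk)\le65/\delta$. $\square$

Next we show that the survivors still bound the true error. For $w\in\mathbb R^d$, let $Q_w\triangleq\mathcal N(cw,(1-c^2)I)$ and $\iota(w,v)\triangleq\ln\frac{dQ_w}{d\gamma}(v)$. Averaging the density of $Q_w$ over $w\sim\gamma$ gives the density of $\gamma$, so
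$$\int e^{\iota(w,v)}\,d\gamma(w)=1\qquad\text{for every }v. \tag{3}$$

**Lemma 3.2.** *Let $G\sim\gamma$ and, given $G$, let $G'\sim Q_G$. For every $s>0$,*
$$\Pr\big(\iota(G,G')>(\sqrt\Lambda+\sqrt s)^2\big)\le e^{-s}.$$

*Proof.* Write $G'=cG+\sqrt{1-c^2}\,Z$ with $Z\sim\gamma$ independent of $G$. Since $\Lambda=-\frac d2\ln(1-c^2)$,
$$\iota(G,G')=\Lambda+\tfrac12\big(\|G'\|^2-\|Z\|^2\big)=\Lambda+\tfrac12\langle G'-Z,\,G'+Z\rangle .$$
The vectors $G'\mp Z$ are jointly Gaussian and uncorrelated, with covariances $2(1\mp\sqrt{1-c^2})I$. Thus $\iota-\Lambda$ has the law of $c\langle Z_1,Z_2\rangle$ for independent $Z_1,Z_2\sim\gamma$. For $0\le\lambda\le1$, convexity of $r\mapsto-\ln(1-rc^2)$ gives
$$\mathbf E\,e^{\lambda(\iota-\Lambda)}=(1-\lambda^2c^2)^{-d/2}\le e^{\lambda^2\Lambda}.$$
The probability in question is thus at most $\exp\big(\lambda^2\Lambda-\lambda(2\sqrt{\Lambda s}+s)\big)$. Take $\lambda=\min\{1,\sqrt{s/\Lambda}\}$. $\square$

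**Lemma 3.3 (depth after deletions).** *Let $G_1,\dots,G_M$ be i.i.d. from $\gamma$, and let $D$ be a random set of at most $nk$ indices, which may depend on them arbitrarily. Let $G\sim\gamma$ be independent of $(G_1,\dots,G_M,D)$. With probability at least $1-\delta$, every closed halfspace containing $cG$ contains $G_j$ for at least $k$ indices $j\notin D$.*

*Proof.* Let $L\triangleq\ln(M/(16k))$. By (2),
$$L\ge\ln(4n/\delta)=\big(\sqrt\Lambda+\sqrt{\ln(16/\delta)}\big)^2 .$$
Put $E_w\triangleq\{v:\iota(w,v)\le L\}$ and $q\triangleq Q_G(E_G)$. Using fresh independent coins, *mark* each index $j$ with probability
$$e^{\iota(G,G_j)-L}\,\mathbb I(G_j\in E_G).$$
This is rejection sampling. Given $G$, the number of marked indices is binomial with mean $Mqe^{-L}=16kq$. Given also the set of marked indices, the marked vectors are i.i.d. from $Q_G(\cdot\mid E_G)$. We exclude four events, each of probability at most $\delta/4$.

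(a) *$q<3/4$.* Lemma 3.2 gives $\mathbf E(1-q)\le\delta/16$, and Markov's inequality applies.

(b) *At least $k$ indices in $D$ are marked.* Condition on $(G_1,\dots,G_M,D)$ and average over $G$. By (3), each index is marked with probability at most $e^{-L}$. The expected number of marked indices in $D$ is thus at most $nke^{-L}\le k\delta/4$, and Markov's inequality applies.

(c) *$q\ge3/4$, but fewer than $8k$ indices are marked.* The conditional mean is at least $12k$. Chernoff's inequality bounds the probability by $e^{-2k/3}\le\delta/4$.

(d) *At least $8k$ indices are marked, but the frequency of some closed halfspace among the marked vectors differs from its $Q_G(\cdot\mid E_G)$-probability by more than $1/12$.* The bound follows from the choice of $C_0$.

Suppose none of these events occurs, and let $H$ be a closed halfspace containing $cG$. The measure $Q_G$ is symmetric about $cG$, so $Q_G(H)\ge1/2$ and
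$$Q_G(H\mid E_G)\ge\frac{q-1/2}{q}\ge\frac13 .$$
Hence $H$ contains at least a quarter of the marked vectors, that is, at least $2k$ of them. Fewer than $k$ of these have indices in $D$. $\square$

We obtain a pointwise bound that competes with every other bound at most inputs.

**Theorem 3.4.** *The following hold for every $\mu$ and $\beta$, conditionally on any $X$.*

*(i) With probability at least $1-\delta$, $|\hat f(x)-f^*(x)|\le B(x)$ for all $x\in\mathbb R^d$.*

*(ii) Let $b:W\to[0,\infty]$ be a Borel function, chosen with knowledge of $X$ and $\mu$, such that $|\hat f-f^*|\le b$ throughout $W$ with probability at least $1-\delta$. For every $\eta\in(0,1)$,*
$$\mathbf E\,\mu\Big\{x\in W:\ B(x)>\frac{z(\eta\delta/65)}{c\,z(\delta)}\,b(x)\Big\}\le\eta .$$

*Proof.* Realize $v_j=V^{1/2}G_j$ for $j\ge1$, and $v_0=V^{1/2}G$. The deleted set $D=J_0\setminus J_n$ is determined by the $G_j$ and $U_n$, so Lemma 3.3 applies. Suppose its conclusion holds.

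For any $x$, let $\tilde x=\pm V^{1/2}x$, with the sign chosen so that $\langle G,\tilde x\rangle\ge0$. The set $\{v:\langle v,\tilde x\rangle\ge c\langle G,\tilde x\rangle\}$ is a closed halfspace containing $cG$, or is all of $\mathbb R^d$. Hence at least $k$ indices $j\in J_n$ satisfy $|\langle v_j,x\rangle|\ge c|\langle v_0,x\rangle|$. We have shown that, for every $V$,
$$\mathbf E\,\gamma_V(K_n)\ge1-\delta,\qquad K_n\triangleq\{v:c|\langle v,x\rangle|\le h_n(x)\text{ for all }x\}. \tag{4}$$
Together with (1), this proves (i).

For (ii), extend $b$ by $\infty$ outside $W$. By (F3), the function $b\cdot z(\eta\delta/65)/z(\delta)$ satisfies the hypothesis of Lemma 3.1 with $\alpha=\eta\delta/65$. $\square$

The learners in Definition 2.1 need not use least squares, and they may choose $A$ after seeing the labels. The next two lemmas show that this freedom gains them little.

**Lemma 3.5.** *Run a learner that is $(\epsilon,\delta)$-valid on $\mu$ with a random target $\beta\sim\mathcal N(0,\tau^2I)$. Let $V_\tau\triangleq(\sigma^{-2}X^TX+\tau^{-2}I)^{-1}$. Then*
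$$\mathbf E\,\gamma_{V_\tau}\{v:\|v\|_A>\epsilon\}\le\delta .$$

*Proof.* Given the data and the seed, $\beta$ is Gaussian with some mean $\bar\beta$ and covariance $V_\tau$. The conditional probability of $\epsilon$-pointwise optimality is $\gamma_{V_\tau}(C)$, where
$$C\triangleq\{v:|f(x)-\langle\bar\beta+v,x\rangle|\le\epsilon\text{ for all }x\in A\}.$$
This set is closed and convex, and $\frac12(C-C)\subseteq\{v:\|v\|_A\le\epsilon\}$. Apply (F2) and take expectations. $\square$

Assume $3\delta<\eta$. Given $X$, call a Borel set $A'\subseteq W$ *admissible* if $\gamma_V\{v:\|v\|_{A'}>\epsilon\}\le3\delta/\eta$.

**Lemma 3.6.** *Let $\Psi$ be a measurable function such that, for every $X$, we have $\Psi(X)\ge\mu(A')$ for all admissible $A'$. Then $\mathrm{OPT}_\mu(\epsilon,\delta)\le\mathbf E\,\Psi(X)+\eta/2$.*

*Proof.* Run an $(\epsilon,\delta)$-valid learner as in Lemma 3.5. By Markov's inequality, the event
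$$\mathcal E\triangleq\big\{\gamma_{V_\tau}\{v:\|v\|_A>\epsilon\}\le2\delta/\eta\big\}$$
has probability at least $1-\eta/2$.

Under $\gamma_{V_\tau}$, the components of $v$ in $W$ and $W^\perp$ are independent, and the second has covariance $\tau^2I$ on $W^\perp$. Let $\Delta_\tau(X)$ be the total variation distance between the law of the first component and $\gamma_V$. For each $X$, $\Delta_\tau(X)\to0$ as $\tau\to\infty$.

On $\mathcal E$, every $x\in A$ satisfies
$$\tau\operatorname{dist}(x,W)\le\sqrt{x^TV_\tau x}\le\epsilon/z(2\delta/\eta).$$
Therefore $\mu(A\setminus W)\le r_\tau(X)$, where
$$r_\tau(X)\triangleq\mu\Big\{x:0<\operatorname{dist}(x,W)\le\frac{\epsilon}{\tau z(2\delta/\eta)}\Big\}\longrightarrow0 .$$
If moreover $\Delta_\tau(X)\le\delta/\eta$, then $A\cap W$ is admissible. In all cases,
$$\mu(A)\le\Psi(X)+r_\tau(X)+\mathbb I(\Delta_\tau(X)>\delta/\eta)+\mathbb I(\mathcal E^c).$$
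The expectation of the left side is at least the learner's coverage. The law of $X$ does not depend on $\tau$, so letting $\tau\to\infty$ and using bounded convergence proves the claim. $\square$

**Theorem 3.7.** *Let $n\ge5$ and $0<3\delta<\eta<1$. For all $d$ and $m$, Strategy 1, run with accuracy $\rho\epsilon$, is $\rho$-competitive for*
$$\rho=\frac{t}{\sqrt{1-e^{-2\Lambda/d}}},\qquad t\triangleq\frac{z(\eta\delta/130)}{z(3\delta/\eta)} .$$

*Proof.* Validity follows from Theorem 3.4(i). The accepted set is $A=\{x\in W:h_n(x)\le t\epsilon\}$, whose law does not depend on $\beta$.

Fix $X$ and an admissible $A'$. Let $b=t\epsilon$ on $A'$ and $b=\infty$ elsewhere. By (F3), Lemma 3.1 applies with $\alpha=\eta\delta/130$, and gives $\mathbf E[\mu(A)\mid X]\ge\mu(A')-\eta/2$. Now apply Lemma 3.6 with $\Psi(X)=\mathbf E[\mu(A)\mid X]+\eta/2$. $\square$

**Remark 3.1.** The factor $1/c$ is needed only for unseen inputs. If the test points are available in advance, as in the experiments of [1], take them as $U_n$ and use the bound $h_{i-1}(u_i)$ at each $u_i\in W$. To check validity, insert $v_0$ at a uniformly random position among $v_1,\dots,v_M$. By exchangeability it is deleted with probability $nk/(M+1)<\delta$. If it survives, the deletions are unchanged and $|\langle v_0,u_i\rangle|\le h_{i-1}(u_i)$ for all $i$. This is the argument of [11, 12]. The proof of Lemma 3.1 bounds the expected fraction of test points at which a competitor's bound is smaller.

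## 4 A matching lower bound

Let $N\triangleq m+n$ be the number of inputs the learner sees. We allow $n=0$. Limits are taken with $\eta\in(0,1)$ fixed and
$$d\to\infty,\qquad \delta\le\frac{1-\eta}5,\qquad \ln\frac1\delta=o(\min\{d,\ln N\}),\qquad d\ln\frac d\delta=o(m). \tag{5}$$
Put $\alpha\triangleq\delta/\min\{d,\ln N\}$. Then $\alpha=o(\delta)$, and the last two conditions in (5) also hold with $\alpha$ in place of $\delta$. Since $1-e^{-r}$ is increasing, concave and zero at zero, positive sequences satisfy
$$r\sim r'\quad\Longrightarrow\quad1-e^{-r}\sim1-e^{-r'}. \tag{6}$$

Let $\omega$ be the uniform distribution on the sphere of radius $\sqrt d$. Draw $T\triangleq\lceil N\ln N\rceil$ points $a=(a_1,\dots,a_T)$ independently from $\omega$, and let $\mu_a$ be uniform on them. A learner that knows $a$ needs to certify only $T$ predictions. Any other learner sees a vanishing fraction of the atoms, so it must accept a constant fraction of the sphere.

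We use the matrix Chernoff inequality [23]. Suppose a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, has an expectation with extreme eigenvalues $\lambda_-\le\lambda_+$. For $0<s<1$, the spectrum of the sum lies in $[(1-s)\lambda_-,(1+s)\lambda_+]$ except with probability $2d\exp(-s^2\lambda_-/(3R))$.

**Lemma 4.1.** *Under (5) there is a sequence $\theta\to0$ such that, with probability at least $1-\alpha$ over $a$ and $X$,*
$$(1-\theta)mI\preceq X^TX\preceq(1+\theta)mI .$$

*Proof.* Let $s^2=6d\ln(4d/\alpha)/m$. Then $s\to0$, and we may assume $s\le1/2$. Apply the inequality with $R=d$ to $\sum_ja_ja_j^T$, whose expectation is $TI\succeq mI$. On the resulting event, the second moment matrix of $\mu_a$ has spectrum in $[1-s,1+s]$. Apply the inequality again, conditionally on $a$, to $X^TX$. The total failure probability is at most $4d\,e^{-s^2m/(6d)}=\alpha$. Take $\theta=3s$. $\square$

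**Lemma 4.2.** *Under (5) there is a deterministic*
$$\epsilon_0=(1+o(1))\,\frac{\sigma d}{\sqrt m}\,\sqrt{1-N^{-2/d}}$$
*such that $\mathrm{OPT}_{\mu_a}(\epsilon_0,\delta)=1$ with probability $1-o(1)$ over $a$.*

*Proof.* Define
$$\kappa\triangleq\sqrt{1-(\alpha/T)^{2/(d-1)}},\qquad \epsilon_0\triangleq\frac{\sigma\kappa\sqrt d\,\big(\sqrt d+\sqrt{2\ln(1/\alpha)}\big)}{\sqrt{(1-\theta)m}} .$$
Since $\ln(T/\alpha)\sim\ln N$ and $\ln(1/\alpha)=o(d)$, the stated asymptotics follow from (6).

Consider the learner that returns $\hat f$ and accepts exactly the atoms. Let $G\sim\gamma$ be independent of $a$. By (1) and (F1), for every $\beta$ its failure probability is at most
$$p(a)\triangleq\Pr\big(X^TX\not\succeq(1-\theta)mI\ \big|\ a\big)+\Pr\Big(\frac{\sigma\max_j|\langle G,a_j\rangle|}{\sqrt{(1-\theta)m}}>\epsilon_0\ \Big|\ a\Big).$$

We bound the average of $p(a)$. Gaussian concentration gives $\|G\|\le\sqrt d+\sqrt{2\ln(1/\alpha)}$ except with probability $\alpha$. The squared sine of the angle between $G$ and $a_j$ has the $\mathrm{Beta}(\nu,\frac12)$ law, with $\nu=(d-1)/2$. Its distribution function at $r$ equals
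$$r^\nu\,\frac{\int_0^1s^{\nu-1}(1-rs)^{-1/2}\,ds}{\int_0^1s^{\nu-1}(1-s)^{-1/2}\,ds}\le r^\nu .$$
Hence $|\langle G,a_j\rangle|>\kappa\sqrt d\,\|G\|$ has probability at most $(1-\kappa^2)^\nu=\alpha/T$. A union bound and Lemma 4.1 give $\mathbf E\,p(a)\le3\alpha$. Therefore $\Pr(p(a)>\delta)\le3\alpha/\delta=o(1)$. $\square$

**Lemma 4.3.** *Fix $p>0$. If $\omega(A)\ge p$ and $\gamma\{v:\|v\|_A\le r\}\ge1/2$, then $r\ge(1-o(1))d$ as $d\to\infty$, uniformly in $A$.*

*Proof.* Let $R=\sqrt d-d^{1/4}$, and let $E$ be the set of unit vectors $w$ with $R\|w\|_A\le r$. A standard Gaussian vector has a uniform direction, and has norm at least $R$ with probability $1-o(1)$. Thus $E$ has uniform measure at least $1/2-o(1)$.

By concentration on the sphere [24], two subsets of the unit sphere whose measures are bounded below by a positive constant are at distance $O(d^{-1/2})$. Hence some $w\in E$ and $x\in A$ satisfy $\langle w,x\rangle\ge(1-o(1))\sqrt d$. It follows that $r\ge R\langle w,x\rangle\ge(1-o(1))d$. $\square$

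**Theorem 4.4.** *Under (5),*
$$\rho^*\ge\frac{1-o(1)}{\sqrt{1-(m+n)^{-2/d}}} .$$

*Proof.* Take a $\rho$-competitive family and its member $L_{\epsilon_0}$. Draw $a$, independently draw $\beta\sim\mathcal N(0,\sigma^2I)$, and run the learner on $\mu_a$. By Lemma 4.2, $\mathbf E\,\mu_a(A)\ge1-\eta-o(1)$.

Generate the inputs by drawing $N$ uniform indices from $\{1,\dots,T\}$. Condition on these indices, their atoms, $\beta$, the noise and the seed. This determines $A$, while the remaining atoms are still i.i.d. from $\omega$. Therefore
$$\mathbf E\,\mu_a(A)\le\mathbf E\,\omega(A)+N/T=\mathbf E\,\omega(A)+o(1).$$
With $p\triangleq(1-\eta)/2$, it follows that $\omega(A)\ge p$ with probability at least $p-o(1)$.

Apply Lemma 3.5 for each $a$, with $\tau=\sigma$. By Markov's inequality, with probability at least $1-2\delta$,
$$\gamma_{V_\sigma}\{v:\|v\|_A\le\rho\epsilon_0\}\ge1/2 .$$
By Lemma 4.1, with probability $1-o(1)$,
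$$V_\sigma=\sigma^2(X^TX+I)^{-1}\succeq\frac{\sigma^2}{(1+\theta)m+1}\,I .$$
Since $2\delta\le4p/5$, these three events occur together with positive probability for large $d$. On such an outcome, (F1) and Lemma 4.3 give
$$\rho\epsilon_0\,\frac{\sqrt{(1+\theta)m+1}}{\sigma}\ge(1-o(1))\,d .$$
Substituting $\epsilon_0$ completes the proof. $\square$

**Remark 4.1.** The lower bound persists if accuracy is required only at $\mu$-almost every accepted point. A learner valid in this sense on $(1-\zeta)\mu_a+\zeta\omega$ is accurate at $\omega$-almost every accepted point with probability at least $1-\delta$. Its data are within total variation $N\zeta$ of data from $\mu_a$. Letting $\zeta\to0$ gives the same guarantee under $\mu_a$. The proof of Lemma 3.5 then applies with $\omega$-essential suprema, and Lemma 4.3 applies to the support of $\omega$ restricted to $A$.

Combining the two bounds yields our main result.

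**Theorem 4.5.** *Assume (5), and in addition $\delta\to0$ and $n\ge m/\ln m$. Then*
$$\rho^*=\frac{1+o(1)}{\sqrt{1-n^{-2/d}}},$$
*and Strategy 1 attains this ratio.*

*Proof.* The condition on $n$ gives $\ln N\sim\ln n$. Hence $\ln(1/\delta)=o(\ln n)$ and $\Lambda\sim\ln n$. Since $\delta\to0$ with $\eta$ fixed, the factor $t$ in Theorem 3.7 tends to one. Theorems 3.7 and 4.4 now agree by (6). $\square$

For fixed $\delta<\min\{\eta/3,(1-\eta)/5\}$, with the other conditions unchanged, the two theorems determine $\rho^*$ up to the constant factor $t$.

## 5 Rejection via leverage

Call a learner a *leverage rule* if, whenever $X$ has full column rank, $x\in A$ and $\ell(x')\le\ell(x)$ imply $x'\in A$. Its predictor is arbitrary, and its threshold may depend on all the data. The rule obtained from Theorem 5.3 of [1] has this form for every choice of risk bound. Let $\rho_{\rm lev}$ be the infimum in Definition 2.2 over families of leverage rules.

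**Theorem 5.1.** *Under (5) with $\delta\to0$,*
$$\rho_{\rm lev}=(1+o(1))\sqrt{\frac{d}{2\ln(1/\delta)}} .$$

*Proof.* For the upper bound, let $R=\sqrt d+\sqrt{2\ln(1/\delta)}$ and $\rho=R/z(3\delta/\eta)$. By (1), Cauchy–Schwarz and Gaussian concentration, $|\hat f-f^*|\le\sigma R\sqrt\ell$ throughout $W$ with probability at least $1-\delta$. Accepting $\{x\in W:\sigma R\sqrt{\ell(x)}\le\rho\epsilon\}$ is thus $(\rho\epsilon,\delta)$-valid. Every point of an admissible set satisfies $\sigma\sqrt{\ell(x)}\,z(3\delta/\eta)\le\epsilon$, and is therefore accepted. Lemma 3.6 shows that this family is $\rho$-competitive.

For the lower bound, let $\zeta=(1-\eta)/3$. Let $\mu$ put mass $1-\zeta$ on a unit vector $x_0$ and distribute the rest according to $\omega$. Its second moment matrix $\Sigma=(1-\zeta)x_0x_0^T+\zeta I$ satisfies $\Sigma x_0=x_0$, and $\|\Sigma^{-1/2}x\|^2\le d/\zeta$ almost surely. By the matrix Chernoff inequality, for some $\theta\to0$,
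$$(1-\theta)m\Sigma\preceq X^TX\preceq(1+\theta)m\Sigma \tag{7}$$
with probability at least $1-\delta/2$. On this event, $(1+\theta)^{-1}\le m\,\ell(x_0)\le(1-\theta)^{-1}$. Least squares with accepted set $\{x_0\}$ therefore has coverage $1-\zeta$, and is $(\epsilon,\delta)$-valid for
$$\epsilon=\frac{\sigma z(\delta/2)}{\sqrt{(1-\theta)m}} .$$

Run the member $L_\epsilon$ of a $\rho$-competitive family of leverage rules, with $\beta\sim\mathcal N(0,\sigma^2I)$. It accepts $x_0$ with probability at least $1-\eta-2\zeta=\zeta$. By Lemma 3.5, for large $d$ there is an outcome on which $x_0\in A$, (7) holds, and $\gamma_{V_\sigma}\{v:\|v\|_A\le\rho\epsilon\}\ge1/2$.

On this outcome $A\supseteq\{x:\ell(x)\le\ell(x_0)\}$, so $\|v\|_A\ge\sqrt{\ell(x_0)}\,\|Xv\|$. Under $\gamma_{V_\sigma}$, the variable $\|Xv\|^2$ has the law of
$$\sigma^2\sum_{i=1}^d\frac{\lambda_i}{1+\lambda_i}\,\xi_i^2,$$
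where the $\xi_i$ are independent standard normals and the $\lambda_i\ge(1-\theta)\zeta m$ are the eigenvalues of $X^TX$. Its median is $(1-o(1))\sigma^2d$. Hence $\rho\epsilon\ge(1-o(1))\sigma\sqrt{d/m}$, which gives $\rho\ge(1-o(1))\sqrt d/z(\delta/2)$. $\square$

Since $1/(1-n^{-2/d})\le1+d/(2\ln n)$, we have $\rho_{\rm lev}/\rho^*\to\infty$ throughout the regime of Theorem 4.5. No amount of unlabeled data improves the leading term of $\rho_{\rm lev}$.

## 6 Selective linear regression under misspecification

The setting of [1] is agnostic. Our lower bound applies to any agnostic learner whose guarantee covers the Gaussian models above. We now give an asymptotic agnostic version of Theorem 3.4.

Fix $d$, $\delta$ and a distribution $P$ of $(x,y)$ with finite fourth moments and input marginal $\mu$. Assume that $\Sigma=\mathbf E\,xx^T$ is invertible, and let $f^*(x)=\langle\beta^*,x\rangle$ minimize the squared risk among linear regressors. Assume also that
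$$\Gamma\triangleq\Sigma^{-1}\,\mathbf E\big[(y-f^*(x))^2xx^T\big]\,\Sigma^{-1}$$
is invertible. Then $\sqrt m(\hat\beta-\beta^*)$ converges in law to $\gamma_\Gamma$, and the plug-in estimate of $\Gamma$ is consistent [25].

Compute this estimate $\hat\Gamma$ on a separate labeled sample whose size tends to infinity. Run Strategy 1 with $V=\hat\Gamma/m$, and let $n\to\infty$ as $m\to\infty$.

**Theorem 6.1.** *Under these assumptions:*

*(i) $\liminf_m\Pr\big(|\hat f(x)-f^*(x)|\le B(x)\text{ for all }x\big)\ge1-\delta$.*

*(ii) Let $b_m$ be deterministic nonnegative Borel functions, possibly depending on $P$, that satisfy (i) in place of $B$. For every $\eta\in(0,1)$ and every $t>z(\eta\delta/65)/z(\delta)$,*
$$\limsup_m\,\mathbf E\,\mu\{x:B(x)>t\,b_m(x)\}\le\eta .$$

*Proof.* Weak convergence to a nondegenerate Gaussian is uniform over closed convex sets [26]. Also, the total variation distance between $\gamma_{\hat\Gamma}$ and $\gamma_\Gamma$ tends to zero in probability. Hence there are variables $\Delta_m\in[0,1]$, depending only on $\hat\Gamma$ and with $\mathbf E\,\Delta_m\to0$, such that
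$$\big|\Pr\nolimits_{S_m}(\hat\beta-\beta^*\in K)-\gamma_V(K)\big|\le\Delta_m\quad\text{for all closed convex }K. \tag{8}$$
The set $K_n$ in (4) is closed, convex and now independent of $S_m$. By (4) and (8), it contains $\hat\beta-\beta^*$ with probability at least $1-\delta-\mathbf E\,\Delta_m$. This proves (i).

For (ii), let $K=\{v:|\langle v,x\rangle|\le b_m(x)\text{ for all }x\}$. By (8), $\gamma_V(K)\ge1-\delta-o(1)-\Delta_m$. Since $d$ is fixed and $n\to\infty$, we have $c\to1$. By (F3) and continuity of $z$, it follows that $\gamma_V(ctK)\ge1-\eta\delta/65$ with probability tending to one. Lemma 3.1, applied conditionally on $V$, gives $\mathbf E\,\mu\{h_n>ct\,b_m\}\le\eta+o(1)$. Finally, $W=\mathbb R^d$ with probability tending to one. $\square$

## 7 Concluding remarks

In the Gaussian-noise model and the regime of Theorem 4.5, the best leverage rule loses a factor $\sqrt{d/(2\ln(1/\delta))}$ against a learner that knows the input distribution. This loss can be reduced to $1/\sqrt{1-n^{-2/d}}$ and, to first order, no further. The remaining loss comes from certifying predictions at inputs that have not been seen.

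We have not determined the sharp constant for fixed $\delta$. The upper bound uses a separate sample of inputs, although $m/\ln m$ of them suffice to match the lower bound for purely supervised learners. The agnostic extension is asymptotic and compares only bounds centered at least squares. The numerical constants in Strategy 1 are not optimized, and we make no claim about its performance on small samples. A natural next question is what replaces $d$ in the formula for norm-constrained and kernel regression.
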